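# A short proof of the lower complexity bound for steepest descent with exact linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint showed in 2012 that, for every $\tau>0$, steepest descent with exact linesearches may need $\lfloor\epsilon^{-2+\tau}\rfloor$ iterations to bring the gradient norm below $\epsilon\in(0,1)$, on a fixed function of two variables that is bounded below and has a Lipschitz continuous gradient. We give a short proof, which uses a function of the form $\phi(x)+\frac12y^2$ with $\phi'$ piecewise linear. The same argument shows that every positive square-summable sequence is the sequence of gradient norms of the method on some function of this class.

## 1 Introduction

How many iterations steepest descent needs to find an approximate stationary point is a basic question in the complexity of smooth optimization. If the objective is bounded below and has a Lipschitz continuous gradient, $O(\epsilon^{-2})$ iterations suffice to make the gradient norm at most $\epsilon$ (Nesterov, 2004). For each fixed objective this improves to $o(\epsilon^{-2})$ (Gratton, Sim and Toint, 2024). Cartis, Gould and Toint (2010) showed with a univariate example that the exponent 2 cannot be lowered for inexact linesearches. Lower bounds for general classes of algorithms are also known, in dimension growing with $1/\epsilon$ (Carmon, Duchi, Hinder and Sidford, 2020), in infinite dimension (Hinder and Jiang, 2026) and in sufficiently large fixed dimension (Ou, Paudice and Wang, 2026). They do not address exact linesearches in the plane.

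That case was settled by Cartis, Gould and Toint (2012), whose proof is the only one known to us.[^1] They confine a zigzagging path to a narrowing curved corridor. Quintic Hermite interpolation is used for the descent along the corridor, for its two boundaries and for its walls. The second derivatives of the result must then be bounded region by region, and its slope estimated along each step.

This note proves their theorem with one linear interpolation and no corridor. From their work we keep the plan of prescribing the gradients and interpolating, the diagonal zigzag, and the power-law decay of the gradient norms. The zigzag itself goes back to the classical worst case of the method on a convex quadratic (see Akaike, 1959, and de Klerk, Glineur and Taylor, 2017), and our example can be viewed as that quadratic with one curvature changing from step to step. Piecewise quadratic worst cases are familiar for fixed stepsizes (Abbaszadehpeivasti, de Klerk and Zamani, 2022), and realizing an arbitrary convergence curve is in the spirit of Greenbaum, Pták and Strakoš (1996). The simplification comes from the spacing of the iterates, which is chosen so that the Lipschitz bound and the exactness of the linesearch follow from the same trivial inequality.

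Section 2 fixes the setting and recalls the upper bound. The example is built in Section 3 and checked in Section 4, and Section 5 contains some final remarks.

[^1]: The method is also analysed in their monograph (Cartis, Gould and Toint, 2022, Section 2.2), which we have not been able to consult. Our comparison is with the 2012 report.

## 2 The method and its upper complexity bound

To minimize $f:\mathbb R^n\to\mathbb R$ from a starting point $z_0$, the method of Cauchy (1847) computes

$$z_{k+1}=z_k-t_kg_k,\qquad g_k=\nabla f(z_k)\qquad(k\ge0),\tag{2.1}$$

where $t_k$ minimizes $\psi_k(t)=f(z_k-tg_k)$ over $t\ge0$. This may be read as asking either for a global minimizer or for the first local one. Our results hold under both readings. We write $\|\cdot\|$ for the Euclidean norm and $k(\epsilon)$ for the first index $k$ with $\|g_k\|\le\epsilon$. The assumptions are those of Cartis et al. (2012).

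**AF.0** There is a constant $\kappa_{\rm lbf}$ such that $f\ge\kappa_{\rm lbf}$ on $\mathbb R^n$.

**AF.1** $f$ is continuously differentiable on $\mathbb R^n$.

**AF.2** There is a constant $L_g>0$ such that $\|\nabla f(z)-\nabla f(w)\|\le L_g\|z-w\|$ for all $z,w\in\mathbb R^n$.

The following standard result (Nesterov, 2004) is recalled for comparison only. The lower bound does not use it.

**Theorem 2.1** *If AF.0–AF.2 hold and the iterates (2.1) are well defined, then*

$$\sum_{k\ge0}\|g_k\|^2\le2L_g\,(f(z_0)-\kappa_{\rm lbf}),$$

*and hence $k(\epsilon)\le2L_g(f(z_0)-\kappa_{\rm lbf})/\epsilon^2$ for every $\epsilon>0$.*

**Proof.** Let $g_k\ne0$. By AF.2, $\psi_k'(t)\le-(1-L_gt)\|g_k\|^2$ for $t\ge 0$, so $t_k\ge1/L_g$. Under either reading, $t_k$ minimizes $\psi_k$ on $[0,t_k]$. Hence $f(z_{k+1})\le\psi_k(1/L_g)\le f(z_k)-\|g_k\|^2/(2L_g)$, and it remains to sum over $k$. □

## 3 Constructing the example

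We prove that square-summability is the only restriction on a sequence of nonzero gradient norms.

**Theorem 3.1** *Let $\{\sigma_k\}_{k\ge0}$ be positive numbers with $\sum_k\sigma_k^2<\infty$. There are a function $f:\mathbb R^2\to\mathbb R$ satisfying AF.0–AF.2 with $L_g=1$ and a starting point $z_0$ such that every linesearch in (2.1) has exactly one local minimizer, which is global, and*

$$\|g_k\|=\sigma_k\quad\text{for all }k\ge0.$$

*If $\{\sigma_k\}$ is nonincreasing, then $f$ is convex.*

The objective is

$$f(x,y)=\int_0^xh(v)\,dv+\tfrac12y^2,\qquad\text{so that}\qquad\nabla f(x,y)=(h(x),\,y),\tag{3.1}$$

for a continuous function $h$ to be chosen. Put $s_k=\sigma_k/\sqrt2$. We want the gradient at the $k$-th iterate to be $(-s_k,(-1)^ks_k)$. Each step is then diagonal and takes $y$ from $\pm s_k$ to $\mp s_{k+1}$, so it must advance $x$ by $s_k+s_{k+1}$. We therefore define $z_k=(x_k,y_k)$ by

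$$x_0=0,\qquad x_{k+1}=x_k+s_k+s_{k+1},\qquad y_k=(-1)^ks_k,\tag{3.2}$$

and let $h$ be affine on each interval $[x_k,x_{k+1}]$, with

$$h(x_k)=-s_k.\tag{3.3}$$

For $x\le0$ we set $h(x)=-s_0$. If $x_\infty=\lim_kx_k$ is finite, we set $h(x)=0$ for $x\ge x_\infty$, which keeps $h$ continuous because $s_k\to0$.

This completes the construction. By (3.1)–(3.3),

$$\nabla f(z_k)=s_k\,(-1,(-1)^k)\qquad\text{and}\qquad\|\nabla f(z_k)\|=\sigma_k.\tag{3.4}$$

The theorem of Cartis et al. (2012) is a special case of Theorem 3.1.

**Corollary 3.2** *For every $\tau\in(0,1]$ there are a convex function $f:\mathbb R^2\to\mathbb R$ satisfying AF.0–AF.2 with $L_g=1$ and a starting point such that*

$$k(\epsilon)\ge\left\lfloor\frac1{\epsilon^{2-\tau}}\right\rfloor\qquad\text{for all }\epsilon\in(0,1).\tag{3.5}$$

**Proof.** Apply Theorem 3.1 with $\sigma_k=\sqrt2\,s_k$ and

$$s_k=(k+1)^{-1/(2-\tau)}.\tag{3.6}$$

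This sequence is decreasing, and it is square-summable because $2/(2-\tau)>1$. If $\|g_k\|\le\epsilon$, then $s_k<\epsilon$, that is, $k+1>\epsilon^{-(2-\tau)}$. Since $k$ is an integer, (3.5) follows. □

For $\tau>1$, the bound (3.5) follows from the case $\tau=1$. To prove Theorem 3.1, it remains to check the assumptions and to show that the method generates the points (3.2).

## 4 Verifying the example

The slope of $h$ on $[x_k,x_{k+1}]$ is

$$\frac{s_k-s_{k+1}}{s_k+s_{k+1}}\in(-1,1),\tag{4.1}$$

simply because $s_k$ and $s_{k+1}$ are positive. Outside these intervals the slope is zero. As $h$ is continuous, it follows that

$$h\text{ is 1-Lipschitz}\qquad\text{and}\qquad x\mapsto x+h(x)\text{ is strictly increasing on }\mathbb R.\tag{4.2}$$

**Theorem 4.1** *The function $f$ satisfies AF.0–AF.2 with $L_g=1$. It is convex if $\{\sigma_k\}$ is nonincreasing.*

**Proof.** The gradient $(h(x),y)$ is 1-Lipschitz by (4.2), which gives AF.1 and AF.2. Since $h\le0$ and the region between its graph and $[x_k,x_{k+1}]$ is a trapezoid,

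$$f(x,y)\ge\int_0^\infty h(v)\,dv=-\frac12\sum_{k\ge0}(s_k+s_{k+1})^2\ge-2\sum_{k\ge0}s_k^2>-\infty,$$

which is AF.0. If $\{\sigma_k\}$ is nonincreasing, the slopes (4.1) are nonnegative, so $h$ is nondecreasing and $f$ is convex. □

**Theorem 4.2** *For every $k\ge0$, the point $z_{k+1}$ is the only local minimizer of $f$ on the steepest-descent ray from $z_k$, and it is the global minimizer on that ray.*

**Proof.** By (3.4), the ray consists of the points $\big(x_k+u,\ (-1)^k(s_k-u)\big)$ with $u\ge0$. The derivative of $f$ with respect to $u$ is

$$h(x_k+u)+u-s_k.$$

It is strictly increasing by (4.2). At $u=s_k+s_{k+1}$ it equals $h(x_{k+1})+s_{k+1}=0$. Thus $f$ strictly decreases up to this value of $u$ and strictly increases after it. The corresponding point is $(x_{k+1},(-1)^{k+1}s_{k+1})=z_{k+1}$. □

Theorems 4.1 and 4.2, together with (3.4), prove Theorem 3.1 and hence Corollary 3.2.

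The example of Cartis et al. (2012) is twice continuously differentiable, which is more than AF.0–AF.2 require. Rounding the corners of $h$ shows that nothing is lost in this respect.

**Theorem 4.3** *The function in Corollary 3.2 can be chosen infinitely differentiable.*

**Proof.** Fix a $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\theta'\le3$. With $s_k$ as in (3.6), keep $h=-s_0$ on $(-\infty,0]$ and redefine

$$h(x)=-s_k+(s_k-s_{k+1})\,\theta\!\left(\frac{x-x_k}{s_k+s_{k+1}}\right)\qquad\text{for }x\in[x_k,x_{k+1}].$$

Since $s_k\ge1/(k+1)$, we have $x_k\to\infty$. Hence $h$ is defined and $C^\infty$ on $\mathbb R$, and it satisfies (3.3). Since $\frac12s_k\le s_{k+1}<s_k$, the ratio (4.1) lies in $(0,\frac13]$, so $0\le h'\le1$. Thus $f$ is convex and (4.2) holds, which gives AF.1 and AF.2. On $[x_k,x_{k+1}]$ we have $-s_k\le h<0$, so $f\ge-2\sum_ks_k^2$. Finally, the proof of Theorem 4.2 used only (3.1)–(3.3) and (4.2), so the iterates are unchanged. □

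## 5 Conclusions

The lower bound of Cartis et al. (2012) holds for a separable convex function of two variables, on which each linesearch has a unique minimizer. The function used in Corollary 3.2 does not attain its infimum, so there is no conflict with the faster rates known for convex problems that have a solution. More generally, Theorems 2.1 and 3.1 together show that a positive sequence is the sequence of gradient norms of method (2.1) on some function satisfying AF.0–AF.2 if and only if it is square-summable.

Cartis et al. (2012) also remark that bounded level sets can be obtained if the function may depend on $\epsilon$. Here such a function is explicit, and the loss $\tau$ in the exponent disappears. Given $\epsilon\in(0,1)$, let $N=\lfloor\epsilon^{-2}\rfloor$ and

$$f(x,y)=-\epsilon x+\tfrac12\max(0,\,x-2N\epsilon)^2+\tfrac12y^2,\qquad z_0=(0,\epsilon).$$

This function is convex, has bounded level sets and a 1-Lipschitz gradient, and satisfies $f(z_0)-\min f=(2N+1)\epsilon^2\le3$. The proof of Theorem 4.2 applies for $k<N$ with $s_0=\dots=s_N=\epsilon$. It gives $\|g_k\|=\sqrt2\,\epsilon$ for all $k\le N$, and therefore $k(\epsilon)>\epsilon^{-2}$.
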